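# Sample-Size Transfer of Optimal Prediction Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction procedures that are optimal for $N$ observations and are then applied, unchanged, to $n$ observations. Luedtke, Chung and Sofrygin use their adversarially meta-learned networks in this way and ask how generally it helps to take $N>n$. We show that doing so can destroy consistency. In a submodel of their sparse linear regression example, we find the optimal equivariant procedure in closed form, up to one scalar. Its risk is of order $1/N$. At $n=N/k$, its risk in the absence of signal is $N^{-1/k+o(1)}$ for a fixed number of features, and can stay bounded away from zero for polynomially many. Transfer to larger samples obeys a different law. In the Gaussian sequence model, every Bayes estimator with maximal risk $D/N$ has risk $O(D^4/(N\log^3D))$ at all $n\ge 2N$, and there are models whose minimax estimator attains this order. Consistency under such transfer is therefore guaranteed exactly for rates faster than $(\log N/N)^{3/4}$.

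## 1 Introduction

### 1.1 Problem Formulation

Let $\boldsymbol d=(\boldsymbol x,\boldsymbol y)$ contain $m$ independent draws from a distribution $P$ on $\mathbb R^p\times\mathbb R$ with regression function $\mu_P$ and error variance $\sigma_P^2$. An estimator $T$ turns $\boldsymbol d$ into a prediction function $T(\boldsymbol d)$. With $X_0$ an independent feature vector, its risk is
$$R_m(T,P):=\sigma_P^{-2}\,\mathrm E_P\big[\{T(\boldsymbol d)(X_0)-\mu_P(X_0)\}^2\big].$$
For a collection $\Gamma$ of priors, a $\Gamma$-minimax estimator minimizes $\sup_{\Pi\in\Gamma}\int R_m(T,P)\,d\Pi(P)$. Luedtke, Chung and Sofrygin (2020), hereafter LCS, approximate such an estimator at one sample size $m=N$ by training a neural network against an adversarial prior.

Their network accepts data sets of any size, which they count among its advantages (LCS, Section 4.3). In their experiments, a network trained at $N=500$ sometimes beats one trained at $N=100$ when both receive $n=100$ observations. They suggest that training at the larger size may be beneficial and leave open how generally this is so (LCS, Section 5.3).

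The question can be studied without reference to network weights. Let $\boldsymbol d^{\times k}$ contain $k$ copies of each observation in $\boldsymbol d$. The standardization step, the equivariant layers and the pooling steps of the LCS architecture combine observations only through averages. Every network $T$ in that architecture therefore satisfies
$$T(\boldsymbol d)=T(\boldsymbol d^{\times k}).\tag{1}$$
Its behavior at size $N$ thus determines its behavior at size $n=N/k$. For any estimator $T$ defined at size $N$, we call $T^{\downarrow}(\boldsymbol d):=T(\boldsymbol d^{\times k})$ its *transfer* to size $n$. We ask what optimality at $N$ implies about risk at other sample sizes.

### 1.2 Overview of the Approach and Contributions

A minimax estimator has the same risk at every support point of a least favorable prior. Suppose that the model contains an isolated part that is easier than the rest. The adversary withdraws mass from this part until the estimator confuses it with the rest often enough to equalize the risks. The resulting decision boundary is tuned to the noise level at size $N$, and a different noise level can make the confusion common. Both of our lower bounds use this effect. Our main upper bound shows that an accurate posterior mean limits how much mass can be withdrawn.

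The results are as follows.

- Section 2 solves a $\Gamma$-minimax problem within the framework of LCS and computes the risk of its solution after transfer to a smaller sample. A parametric rate at $N$ need not give even consistency at $N/2$.
- Section 3 determines, up to absolute constants, the worst possible risk after transfer to a larger sample in the Gaussian sequence model.
- Section 4 shows that neither failure occurs in Gaussian models whose points are joined by short paths.

Proofs are collected in Section 5, and Section 6 discusses the scope of the results.

### 1.3 Related Works

The closest earlier work is by Cannella et al. (2026). They observe that a Bayes estimator, viewed as a function of the empirical distribution, computes a posterior with likelihood exponent $N/n$ when given $n$ observations. We use the same viewpoint. For Poisson empirical Bayes problems and $n\ge N$, they show that the training rate is essentially retained if the prior puts enough mass near every possible truth.

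Prior mass conditions also underlie the general theory of ordinary and fractional posteriors (Ghosal et al., 2000; Zhang, 2006; Bhattacharya et al., 2019). An adversarial prior comes with no such guarantee. Our upper bounds make no assumption on prior mass and start instead from a risk bound for the posterior mean, which is what minimax training controls.

The dependence of neural estimators on sample size is also studied by Sainsbury-Dale et al. (2024), Wehenkel et al. (2026), Sun et al. (2026), and the preprint arXiv:2612.21119. Verdú (2010) treats Gaussian estimation under a mismatched prior. We know of no earlier lower bound for the transfer of an exactly minimax estimator, and of no earlier form of the quartic law in Section 3.

Several ingredients are classical. The equalization of risks is described by Berger (1985). The example in Theorem 4 contains a random energy model (Derrida, 1981) near its critical temperature. The last part of the proof of Theorem 5 uses a fractional moment argument familiar from the theory of posterior contraction (see Zhang, 2006).

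### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\phi$ for the standard normal density, and $\bar\Phi$ for its upper tail. The mean and standard deviation of $a\in\mathbb R^m$ are $\bar a$ and $s(a)$, where the variance has divisor $m$. We consider only data sets with no constant column. The letters $c$ and $C$ denote positive constants that may change between appearances. They may depend on $(\beta,\gamma,k)$ in Theorems 1 and 2, and are absolute elsewhere.

## 2 Transfer to Smaller Samples

### 2.1 An Optimal Procedure in Closed Form

Fix $\beta>0$ and put $\rho:=\beta/\sqrt{1+\beta^2}$. Let $X\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ be independent. Under $P_0$ let $Y=\epsilon$, and under $P_{j,\pm}$ let $Y=\pm\beta X_j+\epsilon$, where $X_j$ is feature $j$. The model $\mathcal P$ consists of these $2p+1$ distributions and their images under shifts and positive rescalings of each feature and of the outcome. Let $\Gamma$ contain all priors on $\mathcal P$.

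Conditions P1–P4 of LCS hold. For $\beta\le5$, this is a submodel of their sparse linear regression example with sparsity one.

As in LCS, we optimize over equivariant estimators. Let $\mathcal T_e$ contain all estimators of the form
$$T(\boldsymbol d)(x_0)=\bar{\boldsymbol y}+s(\boldsymbol y)S,$$
where $S$ is a measurable function of the standardized outcomes, features and evaluation point. This class contains the LCS networks. Let $V_m$ be the infimum of the $\Gamma$-maximal risk over $\mathcal T_e$ at size $m$.

Let $r_j$ be the sample correlation between feature column $\boldsymbol x_j$ and $\boldsymbol y$. Define
$$v_j:=\frac{x_{0j}-\bar{\boldsymbol x}_j}{s(\boldsymbol x_j)},\qquad
\rho_j:=\frac{\beta}{\sqrt{1+\beta^2+v_j^2/(N+1)}},\qquad
L_{j,\pm}:=\left(\frac{\sqrt{1-\rho_j^2}}{1\mp\rho_jr_j}\right)^{N}.$$
For $\lambda>0$, let $T_\lambda:=\bar{\boldsymbol y}+s(\boldsymbol y)S_\lambda$, where
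$$S_\lambda:=\frac{\lambda\sum_j\rho_jv_j\,(L_{j,+}-L_{j,-})}{1+\lambda\sum_j(L_{j,+}+L_{j,-})}.\tag{2}$$
This estimator is smooth and is invariant to permutations of the observations and of the features.

**Theorem 1.** *Fix $\gamma>0$ and suppose that $p\le N^\gamma$. For all large $N$, there is a $\lambda^\star>0$ such that $T^\star:=T_{\lambda^\star}$ has constant risk on $\mathcal P$. It is the only continuous $\Gamma$-minimax estimator in $\mathcal T_e$ at size $N$, and*
$$V_N=\frac{1+\rho^2+o(1)}{N}.$$

### 2.2 Risk After Transfer

Besides $T^\star$, we consider an idealized form of adversarial training. The adversary starts from the uniform prior on the $2p+1$ standardized distributions. In each round the predictor plays its best response in $\mathcal T_e$, and the adversary multiplies each prior mass by the exponential of the corresponding risk and renormalizes. As Section 5.1 shows, the responses are $T_{\lambda_i}$, where
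$$\lambda_0=1,\qquad\log\lambda_{i+1}=\log\lambda_i+R_N(T_{\lambda_i},P_{1,+})-R_N(T_{\lambda_i},P_0).\tag{3}$$

**Theorem 2.** *Fix an integer $k\ge2$, and let $N=kn\to\infty$ with $p\le N^\gamma$. Define*
$$z:=\bar\Phi^{-1}\Big(\frac1{2pN}\Big),\qquad\alpha:=1-\big\{1-2\bar\Phi(z/\sqrt k)\big\}^p.$$

*(a) The transfer of the optimal estimator satisfies $R_n(T^{\star\downarrow},P_0)=\{\rho^2+o(1)\}\,\alpha$.*

*(b) For large $N$ and every $i\ge CN^2$, the iterates in (3) satisfy $R_n(T_{\lambda_i}^{\downarrow},P_0)\ge c\,\alpha$.*

We have $\bar\Phi(z/\sqrt k)=(pN)^{-1/k+o(1)}$. For fixed $p$, the risk in (a) is thus $N^{-1/k+o(1)}$, although $V_n$ is of order $1/n$. If $p\ge N^{\gamma_0}$ for some $\gamma_0>1/(k-1)$, then it tends to $\rho^2$. At the values $(\beta,p,N,n)=(5,10,500,100)$ from LCS, the leading terms of the two formulas are $0.61$ for the transferred risk and $0.02$ for $V_n$.

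Part (a) passes to networks that approach the optimum. Fix $N$, and take networks whose maximal risks tend to $V_N$ and which lie in a class satisfying the boundedness and Hölder conditions T1–T2 of LCS. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence with a continuous pointwise limit. By Fatou's lemma and Theorem 1, this limit is $T^\star$. Then (1) and Fatou's lemma show that the lower limit of their risks under $P_0$ at size $n$ is at least $R_n(T^{\star\downarrow},P_0)$.

## 3 Transfer to Larger Samples

### 3.1 The Gaussian Sequence Model

Identity (1) does not determine the behavior of an estimator at $n>N$. We therefore turn to the white noise idealization of regression, in which transfer is defined in both directions. The regression function has coefficient vector $\theta$ in a compact subset $\Theta$ of a Euclidean space of arbitrary dimension. At sample size $m$, we observe the empirical coefficients $\theta+Z/\sqrt m$, where $Z$ is standard normal. The same map $T$ is applied at every sample size, and
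$$R_m(T,\theta):=\mathrm E\,|T(\theta+Z/\sqrt m)-\theta|^2.$$
We impose two conditions on $T$.

- **B1.** *Bayes at size $N$:* $T$ is the posterior mean, computed for sample size $N$, under some prior on $\Theta$.
- **B2.** *Risk bound at size $N$:* $\sup_{\theta\in\Theta}R_N(T,\theta)\le D/N$, where $D\ge8$.

Condition B1 covers the best response to any prior, and in particular the minimax estimator. The number $D$ is an effective dimension.

### 3.2 A Quartic Law

**Theorem 3.** *Under B1 and B2, for every $n\ge2N$,*
$$\sup_{\theta\in\Theta}R_n(T,\theta)\le\frac{C\,D^4}{N\log^3D}.$$

In contrast to Theorem 2, a parametric rate always survives. For slower rates, the bound allows more data to make the estimator much worse. The next result shows that this happens.

**Theorem 4.** *For every sufficiently large $D$ and every $N$, there is a finite set $\Theta$, of squared diameter at most $CD^4/(N\log^3D)$, with the following properties. Its minimax risk at size $N$ lies in $[cD/N,D/N]$. Its minimax estimator $T^\star$ at size $N$ is unique up to null sets. For some $\theta_0\in\Theta$ and every $n\ge2N$,*
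$$R_n(T^\star,\theta_0)\ge\frac{c\,D^4}{N\log^3D}.$$

Together these theorems identify a critical rate. By Theorem 3, Bayes estimators with maximal risk $o\{(\log N/N)^{3/4}\}$ remain uniformly consistent over all $n\ge2N$. Taking $D=N^{1/4}(\log N)^{3/4}$ in Theorem 4 gives models of bounded diameter with minimax risk of order $(\log N/N)^{3/4}$. Their minimax estimators have maximal risk at least $c$ at every $n\ge 2N$.

## 4 Models Without Gaps

The examples behind Theorems 2 and 4 have separated components. The following condition excludes this.

- **B3.** *Short paths:* for some $K\ge1$, any $\theta,\theta'\in\Theta$ are joined by a path in $\Theta$ of length at most $K|\theta-\theta'|$.

Convex sets satisfy B3 with $K=1$. The coefficient set $\{\theta:\|\theta\|_0\le\mathfrak s,\ \|\theta\|_1\le5\}$ of LCS satisfies it with $K=\sqrt3$. To see this, first shrink the coordinates used only by $\theta$, then adjust the shared coordinates, and then grow those used only by $\theta'$.

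**Theorem 5.** *Under B1–B3, for every $n$,*
$$\sup_{\theta\in\Theta}R_n(T,\theta)\le CK^2\max\{1,(N/n)^2\}\,\frac DN.$$

For fixed $K$ and $N/n$, transfer then changes the risk bound by only a constant factor. This agrees qualitatively with the experiments of LCS.

## 5 Proofs

### 5.1 Preliminary Lemmas for Section 2

The risk of an equivariant estimator is unchanged by shifts and rescalings, so it suffices to consider $P_0$ and the $P_{j,\pm}$. We write $\mathrm E_0$ and $\mathrm E_{j,\pm}$ for expectations under them.

**Lemma 1.** *For $T=\bar{\boldsymbol y}+s(\boldsymbol y)S\in\mathcal T_e$ and sample sizes $m,N\ge6$,*
$$R_m(T,P_0)=\frac1m+\frac{m-1}m\,\mathrm E_0[S^2],\tag{4}$$
$$R_N(T,P_{j,\pm})=\frac{1+\kappa_N}N+\frac{N-1}N\,\mathrm E_0\big[L_{j,\pm}(S\mp\rho_jv_j)^2\big],\tag{5}$$
*where $\kappa_N:=\mathrm E_0[\rho_1^2v_1^2]\to\rho^2$. At size $N$, the likelihood ratio of the standardized data under $P_{j,\pm}$ relative to $P_0$ is $(1\mp\rho_jr_j)L_{j,\pm}$.*

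*Proof.* Under $P_0$, the variables $\bar{\boldsymbol y}$, $s(\boldsymbol y)$ and $S$ are independent. This gives (4).

For (5) we treat the plus sign, the other being symmetric. Put $A:=\sqrt N s(\boldsymbol x_j)$ and $B:=\sqrt Ns(\boldsymbol y)$. The mean error $\bar\epsilon$ is independent of the features and the centered outcomes, so
$$R_N(T,P_{j,+})=N^{-1}+N^{-1}\mathrm E_{j,+}[(BS-\beta Av_j)^2].$$
The likelihood ratio of the features and centered outcomes relative to $P_0$ is $\exp(\beta ABr_j-\beta^2A^2/2)$.

Under $P_0$, condition on the standardized data, including $v_1,\dots,v_p$. Then $A$ and $B$ are independent and $B\sim\chi_{N-1}$. Before conditioning, $Av_j\sim N(0,N+1)$ is independent of $A\sim\chi_{N-1}$. The conditional density of $A$ is therefore proportional to $a^{N-1}e^{-qa^2/2}$, where $q:=1+v_j^2/(N+1)$. Rescaling $A$ by $\sqrt{q+\beta^2}$ gives, for nonnegative $f$,
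$$\mathrm E_0\big[f(\beta A,B)\,e^{\beta ABr_j-\beta^2A^2/2}\mid\text{standardized data}\big]=(1-\rho_j^2)^{N/2}\,\mathrm E\big[f(\rho_jA',B)\,e^{tA'B}\big],$$
where $t:=\rho_jr_j$ and $A'\sim\chi_N$ is independent of $B$.

By the duplication formula, $\mathrm E[(A'B)^\ell]=(N+\ell-2)!/(N-2)!$ for all integers $\ell\ge0$. Hence $A'B$ is a gamma variable, and $\mathrm E\,e^{tA'B}=(1-t)^{-(N-1)}$. Taking $f=1$ gives the stated likelihood ratio. Differentiating in $t$, and using $\mathrm E[\chi_\nu^2g(\chi_\nu)]=\mathrm E[\nu g(\chi_\nu)+\chi_\nu g'(\chi_\nu)]$, we obtain
$$\mathrm E[A'Be^{tA'B}]=\mathrm E[B^2e^{tA'B}]=\mathrm E[(A'^2-1)e^{tA'B}]=(N-1)(1-t)^{-N}.$$
Consequently,
$$(1-\rho_j^2)^{N/2}\,\mathrm E\big[(BS-\rho_jv_jA')^2e^{tA'B}\big]=(N-1)L_{j,+}(S-\rho_jv_j)^2+\rho_j^2v_j^2(1-t)L_{j,+}.$$
The last term has $P_0$-expectation $\mathrm E_{j,+}[\rho_j^2v_j^2]=\kappa_N$, which proves (5).

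Finally, at size $m$, the variable $v_j$ is $\sqrt{(m+1)/(m-1)}$ times a Student variable with $m-1$ degrees of freedom. Since $0\le\rho^2-\rho_j^2\le v_j^2/N$, it follows that $\kappa_N\to\rho^2$. ∎

Pointwise minimization in (4) and (5) shows that $T_\lambda$ is the unique minimizer over $\mathcal T_e$, up to null sets, of
$$R_N(T,P_0)+\lambda\sum_{j,\pm}R_N(T,P_{j,\pm}).\tag{6}$$
It is invariant to permutations and sign changes of the features, so it has the same risk at all $P_{j,\pm}$. These two facts justify (3). Replicating a data set changes neither $r_j$ nor $v_j$. Hence $T_\lambda^\downarrow$ is also given by (2), with $N$ kept in the definitions of $\rho_j$ and $L_{j,\pm}$.

We next show that $T_\lambda$ acts as a threshold rule. Let $\psi(r):=-\log(1-\rho r)$ for $r<1/\rho$, and define the threshold $\tau=\tau(\lambda)$ by
$$\log\lambda=\tfrac N2\log(1+\beta^2)-N\psi(\tau).\tag{7}$$
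Let $Q_m(t)$ be the $P_0$-probability that $\max_j|r_j|>t$ at sample size $m$. Call a quantity *negligible* if it is $O(N^{-a})$ for every $a>0$, uniformly in $\lambda$.

**Lemma 2.** *Let $p\le N^\gamma$ and $m\in\{N/k,N\}$. Uniformly in $\lambda$, at sample size $m$,*
$$\mathrm E_0[S_\lambda^2]=\{\rho^2+o(1)\}\,Q_m(\tau)+\text{negligible}.\tag{8}$$
*Under $P_0$ the $r_j$ are independent and, uniformly in $t\ge0$,*
$$P_0(|r_j|>t)=\{2+o(1)\}\,\bar\Phi(\sqrt m\,t)+\text{negligible}.\tag{9}$$
*If $\tau\le\rho/2$, then $R_N(T_\lambda,P_{1,+})-(1+\kappa_N)/N$ is negligible.*

*Proof.* We have $|S_\lambda|\le\max_j|v_j|$, and this maximum has fourth moment $O(p)$. Events of negligible probability can therefore be discarded. In particular, we may assume that $\max_j|v_j|\le\log N$. Then $\rho-\rho_j=O(\log^2N/N)$, and
$$\log(\lambda L_{j,\pm})=N\{\psi(\pm r_j)-\psi(\tau)\}+O(\log^2N).$$
Let $r_{(1)}\ge r_{(2)}$ be the two largest of the $2p$ numbers $\pm r_j$, and put $\eta:=N^{-3/4}$. Since $\psi'\ge\rho/3$ on $[-2,1/\rho)$, the following hold.

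(i) If $r_{(1)}\le\tau-\eta$, then $S_\lambda$ is negligible.

(ii) If $r_{(1)}\ge\max\{\tau,r_{(2)}\}+\eta$ and $r_{(1)}=\pm r_J$, then $S_\lambda\mp\rho_Jv_J$ is negligible.

Under $P_0$, the $|r_j|$ are independent of each other and of the $v_j$. Their density $f$ is proportional to $(1-r^2)^{(m-4)/2}$. It has negligible mass above $N^{-1/3}$ and satisfies
$$f(r)=2\sqrt m\,\phi(\sqrt m\,r)\{1+O(N^{-1/3})\},\qquad0\le r\le2N^{-1/3}.$$
This proves (9). It also gives $f(r+\eta)\ge(1-\zeta)f(r)$ on $[0,N^{-1/3}]$, where $\zeta=O(N^{-1/12})$. Writing $F$ for the distribution function of $|r_j|$, we find for every real $t$ that
$$\begin{aligned}Q_m(t+\eta)&\ge P_0\big(r_{(1)}\ge\max\{t,r_{(2)}\}+\eta\big)\\&\ge p\int_{\max\{t,0\}}^\infty f(r+\eta)F(r)^{p-1}dr\ \ge\ (1-\zeta)Q_m(t)-\text{negligible}.\end{aligned}$$

Apply this at $t=\tau$ and $t=\tau-\eta$. Up to negligible terms, case (ii) has probability $\{1+O(\zeta)\}Q_m(\tau)$, and the probability that neither case holds is $O(\zeta)Q_m(\tau)$. The latter event contributes $O(\zeta\log^2N)Q_m(\tau)$ to $\mathrm E_0[S_\lambda^2]$. In case (ii), independence shows that the conditional mean of $\rho_J^2v_J^2$ given the correlations is $\rho^2+o(1)$. This proves (8).

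Under $P_{1,+}$, outside an event of negligible probability, $r_1\ge3\rho/4$ and $|r_j|\le\rho/2$ for all $j\ge2$. If $\tau\le\rho/2$, then (ii) applies with $r_{(1)}=r_1$. By Lemma 1, the last term of (5) is at most $(1-\rho)^{-1}\mathrm E_{1,+}[(S_\lambda-\rho_1v_1)^2]$, which is negligible. ∎

### 5.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The risks of $T_\lambda$ are continuous in $\lambda$ by dominated convergence. By Lemmas 1 and 2, the risk at $P_{1,+}$ is $\{1+\rho^2+o(1)\}/N$ throughout $0\le\tau\le\rho/2$. The risk at $P_0$ is $\rho^2+o(1)$ when $\tau=0$, and $\{1+o(1)\}/N$ when $\tau=\rho/2$. The two risks therefore agree at some $\tau^\star\in(0,\rho/2)$. Let $\lambda^\star$ correspond to $\tau^\star$ through (7).

The estimator $T^\star$ has constant risk. Any $T\in\mathcal T_e$ with no larger maximal risk also minimizes (6) at $\lambda^\star$, and so equals $T^\star$ almost everywhere. If $T$ is continuous, then equality holds everywhere. ∎

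*Proof of Theorem 2.* (a) Since $R_N(T^\star,P_0)=\{1+\rho^2+o(1)\}/N$, equations (4) and (8) give $Q_N(\tau^\star)\sim1/N$. By independence and (9),
$$2\bar\Phi(\sqrt N\tau^\star)\sim\frac1{pN}.$$
The normal hazard rate at $z$ is asymptotic to $z$, so $\sqrt N\tau^\star=z+o(1/z)$. It follows that $\bar\Phi(\sqrt n\,\tau^\star)\sim\bar\Phi(z/\sqrt k)$, and hence that $Q_n(\tau^\star)\sim\alpha$. Now apply (4) and (8) at $m=n$. The term $1/n$ is $o(\alpha)$, because $\alpha\ge N^{-1/k-o(1)}$.

(b) Choose $\tau'>0$ with $Q_N(\tau')=1/(2N)$, and let $\lambda'$ correspond to it. If $\lambda_i\le\lambda'$, then (4), (5) and (8) show that the increment in (3) is at least $\rho^2/(3N)$. For any $\lambda_i$, the increment is at least $-2$. By (7), $\log\lambda'\le CN$. Therefore
$$\log\lambda_i\ge\log\lambda'-2\qquad\text{for all }i\ge CN^2.$$
For these $i$, equation (7) gives $\tau(\lambda_i)\le\tau'+O(1/N)$. As in part (a), $\sqrt N\tau'=z+O(1/z)$, and $z=O(\sqrt{\log N})$. Hence $\sqrt N\tau(\lambda_i)\le z+O(1/z)$, so that $Q_n(\tau(\lambda_i))\ge c\alpha$. Equations (4) and (8) complete the proof. ∎

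### 5.3 Proof of Theorem 3

From now on we multiply parameters and observations by $\sqrt N$. The observation at size $n$ becomes $\theta+\sigma Z$ with $\sigma^2=N/n$, and risks are multiplied by $N$. For Theorems 3 and 5, we also translate $\Theta$ so that the parameter at which the risk is evaluated is $0$. With $\Pi$ the prior from B1, let
$$h(x):=\log\int e^{u\cdot x-|u|^2/2}\,d\Pi(u),\qquad b:=\mathrm E\,h(Z).$$
The function $h$ is smooth, convex and Lipschitz, and $T=\nabla h$. Condition B2 reads
$$\mathrm E|T(u+Z)-u|^2\le D\qquad\text{for all }u\in\Theta.\tag{10}$$

We use three standard facts about $X\sim N(u,I)$ and smooth Lipschitz functions $f$ (see Boucheron et al., 2013).

- *Poincaré inequality:* $\operatorname{Var}f(X)\le\mathrm E|\nabla f(X)|^2$.
- *Concentration:* if $\Pr(X\in\mathcal A)\ge1/2$, then $\Pr\{\operatorname{dist}(X,\mathcal A)>t\}\le e^{-t^2/2}$.
- *Transport:* if $X'$ has density proportional to $e^{-f}$ relative to $N(u,I)$, then some coupling satisfies $\mathrm E|X-X'|^2\le\mathrm E|\nabla f(X')|^2$. This combines the inequalities of Talagrand (1996) and Gross (1975).

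The main step is to pass from the accuracy of the posterior mean to the location of the posterior itself.

**Lemma 3.** *Let $U$ be drawn from the posterior given the observation $Z$. Under (10),*
$$\Pr(|U|\le G)\ge\tfrac12,\qquad\text{where }G:=\frac{CD}{\sqrt{\log D}}.$$

*Proof.* Given $U=u$, the observation has density proportional to $e^{-h}$ relative to $N(u,I)$. Let $X'$ have this conditional law, and define
$$D_u:=\mathrm E|T(X')|^2,\qquad c_u:=u\cdot\mathrm E\,T(X'),\qquad f_u:=\mathrm E\{h(X')-b\}^2.$$
Since $\mathrm E[U\mid Z]=T(Z)$, we have $\mathrm E\,c_U=\mathrm E\,D_U=\mathrm E|T(Z)|^2\le D$. The Poincaré inequality gives $\mathrm Ef_U\le D$.

Couple $X'$ with $X\sim N(u,I)$ so that $\mathrm E|X-X'|^2\le D_u$. The gradient of the log density of $X'$ has mean zero, and so $\mathrm E[X-X']=\mathrm E\,T(X')$. By convexity,
$$T(X')\cdot(X-X')\le h(X)-h(X')\le u\cdot(X-X')+\{T(X)-u\}\cdot(X-X').$$
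Taking expectations and using (10) yields
$$-D_u\le\mathrm E\,h(X)-\mathrm E\,h(X')\le c_u+\sqrt{DD_u}.\tag{11}$$
Thus $e_u:=c_u+\sqrt{DD_u}+D_u$ is nonnegative, and $\mathrm E\,e_U\le3D$. By Markov's inequality, $e_U+D_U+f_U\le10D$ with probability at least $1/2$. We show that every $u\ne0$ satisfying this inequality has $|u|\le G$.

First, (11) gives
$$\mathrm E\,h(X)\le b+\sqrt{f_u}+e_u\le b+14D.$$

Second, consider the closed set
$$\mathcal A:=\{x:h(x)\ge b-7\sqrt D,\ |T(x)|\le7\sqrt D\}.$$
The events $X'\notin\mathcal A$ and $|X-X'|>7\sqrt D$ each have probability at most $10/49$. Hence $\operatorname{dist}(X,\mathcal A)\le7\sqrt D$ with probability at least $1/2$. By concentration, $\operatorname{dist}(X,\mathcal A)\le9\sqrt D$ with probability at least $1-e^{-2D}$. On this event, the tangent plane of $h$ at a nearest point of $\mathcal A$ gives
$$h(X)\ge b-7\sqrt D-63D\ge b-70D.$$

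Third, let $\xi:=h(X)-\mathrm E\,h(X)-u\cdot(X-u)$. The Poincaré inequality and (10) give $\mathrm E\,\xi^2\le D$, so $\Pr(\xi>D)\le1/D$.

Together, these three bounds show that $u\cdot(X-u)\ge-85D$ with probability at least $1-2/D$. Since $u\cdot(X-u)\sim N(0,|u|^2)$, this means that $\bar\Phi(85D/|u|)\le2/D$. As $D\ge8$, we conclude that $|u|\le CD/\sqrt{\log D}$. ∎

*Proof of Theorem 3.* By Chebyshev's inequality, $h(Z)\ge b-2\sqrt D$ with probability at least $3/4$. Lemma 3 then gives
$$\frac14\le\mathrm E\left[1\{h(Z)\ge b-2\sqrt D\}\,e^{-h(Z)}\int_{|u|\le G}e^{u\cdot Z-|u|^2/2}d\Pi(u)\right]\le e^{-b+2\sqrt D}\,\Pi(|u|\le G).$$
Let $\bar u$ be the mean of $\Pi$ conditioned on $|u|\le G$. Restricting the integral that defines $h$ to this ball and applying Jensen's inequality, we get
$$h(x)\ge b-\Delta+\bar u\cdot x,\qquad\Delta:=\frac{G^2}2+2\sqrt D+\log4\le\frac{CD^2}{\log D}.\tag{12}$$

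Now let $\sigma^2\le1/2$, and write $Z=\sigma Z_1+\sqrt{1-\sigma^2}Z_2$ with independent standard normal vectors $Z_1,Z_2$. Put $W:=\sqrt{1-\sigma^2}\,T(\sigma Z_1)\cdot Z_2$. Convexity and (12) give
$$W\le h(Z)-h(\sigma Z_1)\le\Delta+\{h(Z)-b\}-\sigma\bar u\cdot Z_1.$$
Therefore $\mathrm E(W-\Delta)_+^2\le2D+2G^2\le CD^2$.

Given $Z_1$, we have $W\sim N(0,a^2)$, where $a^2:=(1-\sigma^2)|T(\sigma Z_1)|^2$. If $a\ge\Delta/\sqrt{\log D}$, then
$$\mathrm E[(W-\Delta)_+^2\mid Z_1]\ge a^2\,\bar\Phi(\sqrt{\log D}+1)\ge ca^2/D.$$
It follows that
$$\tfrac12\,\mathrm E|T(\sigma Z_1)|^2\le\mathrm E\,a^2\le\frac{\Delta^2}{\log D}+CD^3\le\frac{CD^4}{\log^3D}.\qquad∎$$

### 5.4 Proof of Theorem 4

The example has three parts: a point, a cloud around it, and a distant cube. The least favorable prior gives the point no mass. At the training noise level, the point is still estimated well because the posterior spreads over the cloud. At a lower noise level, the cloud loses likelihood and the posterior moves to the cube.

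**Construction.** For a large integer $M$, put
$$t:=\sqrt{2\log M},\quad\delta:=4\sqrt{\log t},\quad G:=t+\delta,\quad J:=\lceil C_0G\delta\rceil,\quad g:=\frac{G^2}{30\delta}.$$
The absolute constant $C_0$ is chosen in Step 3, and all limits are as $M\to\infty$. Note that $G=o(J)$, $J=o(g)$ and $g\le t^2$. We use coordinates $(x_0,\dots,x_M,y_1,\dots,y_J)$, with unit vectors $e_0,\dots,e_M$ for the $x$-coordinates. The set $\Theta$ consists of

- the *point* $\theta_0:=-2\delta e_0$;
- the *cloud* $\{Ge_1,\dots,Ge_M\}$;
- the *cube* of vectors with $x$-part $ge_0$ and $y$-part in $\{-1,1\}^J$.

Its diameter is at most $2g$ for large $M$. Let $V$ be its minimax risk at $\sigma=1$.

Since $\Theta$ is finite, a least favorable prior and a minimax estimator $T^\star$ exist. The estimator is Bayes for every least favorable prior and has risk $V$ at each point of positive prior mass (Berger, 1985, Chapter 5). In particular, it is unique up to null sets. The Bayes risk is concave in the prior, so we may take the prior to be uniform within the cloud and within the cube.

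Let $\pi_0,\pi_1,\pi_2$ be the prior masses of the point, cloud and cube, and let $\omega_0,\omega_1,\omega_2$ be their posterior masses. Let $T_1$ be the posterior mean conditional on the cloud. Steps 1–4 concern $\sigma=1$.

**Step 1: the minimax risk.** The uniform prior on the cube gives $V\ge c_0J$, where $c_0>0$ is the Bayes risk for one random sign in standard normal noise.

For an upper bound, consider the following estimator. It reports $ge_0$ if $x_0>g/2$. Otherwise, if some $x_j$ with $j\ge1$ exceeds $t+\delta/2$, it reports $Ge_j$ for the largest such coordinate. In the remaining case it reports $\theta_0$. We have $\bar\Phi(\delta/2)\le t^{-2}$ and $M\bar\Phi(t+\delta/2)\le e^{-t\delta/2}$. Its risk is therefore $O(1)$ at the point and on the cloud, and $J+o(1)$ on the cube.

The estimator $T_1$ is Bayes for the uniform prior on the cloud and has constant risk there. We conclude that
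$$c_0J\le V\le2J,\qquad\mathrm E|T_1(Ge_1+Z)-Ge_1|^2=O(1).\tag{13}$$
If $\pi_1=0$, then the risk of $T^\star$ on the cloud is at least $G^2$. If $\pi_2=0$, then its risk on the cube is at least $g^2$. Both contradict (13). Hence $\pi_1,\pi_2>0$, and the risk on the cloud equals $V$.

**Step 2: an upper bound on the prior odds of the cube.** Put $\Lambda:=\log(\pi_2/\pi_1)-g^2/2$. Then
$$\log(\omega_2/\omega_1)=\Lambda+gx_0+H-\log L,\tag{14}$$
where
$$H:=\sum_{i=1}^J(\log\cosh y_i-\tfrac12)\ge-\frac J2,\qquad L:=\frac1M\sum_{j=1}^Me^{Gx_j-G^2/2}.$$

Suppose that the truth is $Ge_1$. The loss of $T^\star$ is at least $G^2(1-\omega_1)^2$, and $V=o(G^2)$. Thus $\omega_2\le\omega_1$ with probability tending to one. Moreover, $L$ is the sum of $\exp\{(G^2-t^2)/2+GZ_1\}$ and a nonnegative term with mean at most one. So $\log L\le3G\delta$ with probability tending to one. Since $x_0\ge0$ with probability $1/2$, these three events intersect, and (14) gives
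$$\Lambda\le3G\delta+J/2\le g.\tag{15}$$

We also record a bound that holds when the truth is either $\theta_0$ or $Ge_1$. Let $\mathcal E$ be the event that $Z_0\le\delta$, $\max_{1\le j\le M}Z_j\ge t-1$ and $\sum_i|y_i|\le2J$. Normal tail bounds give $\Pr(\mathcal E^c)\le2t^{-8}$ for large $M$. On $\mathcal E$, we have $H\le2J$ and $\log L\ge-G-\delta^2/2$. Therefore
$$\omega_2\le\exp\{\Lambda+g(x_0+1)\}\qquad\text{on }\mathcal E.\tag{16}$$

**Step 3: the point has no prior mass.** Suppose that the truth is $\theta_0$. Then $T_1=G\sum_jw_je_j$, where the weights $w_j\propto e^{GZ_j}$, $1\le j\le M$, sum to one. Gaussian integration by parts gives $\mathrm E\sum_jw_jZ_j=G(1-\mathrm E|w|^2)$, so
$$\mathrm E|T_1|^2=G^2-G\,\mathrm E\sum_jw_jZ_j.$$
Let $\operatorname{Ent}(w):=-\sum_jw_j\log w_j$. By the Gibbs variational formula,
$$G\sum_jw_jZ_j+\operatorname{Ent}(w)\ge G\max_jZ_j,\qquad t\sum_jw_jZ_j+\operatorname{Ent}(w)\le\log\sum_je^{tZ_j}.$$
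The last logarithm has mean at most $t^2$ by Jensen's inequality. The classical expansion for normal maxima gives $\mathrm E\max_jZ_j\ge t-C(\log t)/t$. Subtracting the two inequalities, we obtain
$$\delta\,\mathrm E\sum_jw_jZ_j\ge t\delta-C\log t.$$
Hence $\mathrm E|T_1|^2\le G\{\delta+C(\log t)/\delta\}\le CG\delta$.

On $\mathcal E$ we have $x_0\le-\delta$, so (15) and (16) give $\omega_2\le e^{-g}$. Thus $g^2\mathrm E\,\omega_2^2\to0$. Since
$$|T^\star-\theta_0|\le2\delta+|T_1|+2g\omega_2,$$
the risk at $\theta_0$ is at most $C_1G\delta$ for large $M$, where $C_1$ does not depend on $C_0$. Choose $C_0>C_1/c_0$. By (13), this risk is strictly less than $V$, and so $\pi_0=0$.

**Step 4: a lower bound on the prior odds of the cube.** Suppose that $\Lambda\le-2g\delta$ and that the truth is $Ge_1$. Then (16) gives $\omega_2\le e^{-g}$ on $\mathcal E$, so again $g^2\mathrm E\,\omega_2^2\to0$. Because $\pi_0=0$,
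$$|T^\star-Ge_1|\le|T_1-Ge_1|+2g\omega_2.$$
By (13), the risk on the cloud would be $O(1)$. But this risk equals $V\to\infty$. Hence $\Lambda>-2g\delta$.

**Step 5: transfer.** Suppose that the truth is $\theta_0$ and that $\sigma^2\le1/2$. Then
$$\mathrm E\,L=e^{-(1-\sigma^2)G^2/2}\le e^{-G^2/4}.$$
With probability tending to one, uniformly in $\sigma$, we have $\log L\le-G^2/5$ and $x_0\ge-3\delta$. On this event, (14) and Step 4 give
$$\log(\omega_2/\omega_1)\ge-5g\delta-\frac J2+\frac{G^2}5=\frac{G^2}{30}-\frac J2\longrightarrow\infty.$$
Since $\omega_0=0$, it follows that $\omega_2\to1$ in probability. The $e_0$-coordinate of $T^\star$ is $g\omega_2$, whereas that of $\theta_0$ is negative. The risk is therefore at least $g^2/2$ for large $M$.

Given $D$, take the largest $M$ with $2J\le D$. Then $J\asymp D$ and $g^2\asymp J^4/\delta^6\asymp D^4/\log^3D$. Dividing $\Theta$ by $\sqrt N$ proves the theorem. ∎

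### 5.5 Proof of Theorem 5

We keep the notation of Section 5.3 and put $k:=\max\{1,\sigma^2\}$ and $a:=4\sqrt D$. Let $\mathcal N\ni0$ be a maximal $a$-separated subset of $\Theta$. Partition $\Theta$ into measurable cells $\Theta_u$, $u\in\mathcal N$, with each $\Theta_u$ lying within distance $a$ of $u$.

We first count the cells. By (10), rounding $T$ to $\mathcal N$ recovers any $u\in\mathcal N$ from $u+Z$ with probability at least $3/4$. For a prior supported on a ball of radius $3a$, the mutual information between parameter and observation is at most $9a^2/2=72D$. By Fano's inequality, such a ball contains at most $e^{100D}$ points of $\mathcal N$. By B3, every $u\in\mathcal N$ can be reached from $0$ in $\lceil K|u|/a\rceil$ steps within $\mathcal N$, each of length at most $3a$. Hence
$$\#\{u\in\mathcal N:|u|\le r\}\le\exp(100D+25K\sqrt D\,r).\tag{17}$$

We next bound the prior masses of the cells. By (10), the gradient of $u\mapsto\mathrm E\,h(u+Z)-|u|^2/2$ has norm at most $\sqrt D$ on $\Theta$. Jensen's inequality and B3 then give
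$$\log\Pi(\Theta_u)-\frac{a^2}2\le h(u)-\frac{|u|^2}2\le\mathrm E\,h(u+Z)-\frac{|u|^2}2\le b+K\sqrt D\,|u|.\tag{18}$$

Let $I_u:=\int_{\Theta_u}e^{\sigma v\cdot Z-|v|^2/4}d\Pi(v)$ and $I:=\sum_uI_u$. Since $|v|^2\ge|u|^2/2-a^2$ on $\Theta_u$,
$$I_u\le e^{\sigma u\cdot Z-|u|^2/8+a^2/4}\int_{\Theta_u}e^{\sigma(v-u)\cdot Z}d\Pi(v).$$
Put $\nu:=1/(32k)$. The Cauchy–Schwarz and Jensen inequalities, followed by (18), yield
$$\begin{aligned}\nu^{-1}\log\mathrm E\,I_u^\nu&\le\nu\sigma^2|u|^2-\frac{|u|^2}8+\frac{a^2}4+\frac{\sigma^2a^2}2+\log\Pi(\Theta_u)\\&\le b+CK^2kD-\frac{|u|^2}{16}.\end{aligned}$$
By (17), $\sum_{u\in\mathcal N}e^{-|u|^2/(512k)}\le e^{CK^2kD}$. As $I^\nu\le\sum_uI_u^\nu$, we obtain
$$\mathrm E\log I\le\nu^{-1}\log\mathrm E\,I^\nu\le b+CK^2k^2D.$$

Let $U_\sigma$ be a draw from the posterior at the observation $\sigma Z$. By Jensen's inequality,
$$\mathrm E|T(\sigma Z)|^2\le\mathrm E|U_\sigma|^2\le4\,\mathrm E\{\log I-h(\sigma Z)\}\le CK^2k^2D+4\{b-\mathrm E\,h(\sigma Z)\}.\tag{19}$$
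For $\sigma\ge1$, convexity gives $\mathrm E\,h(\sigma Z)\ge b$, which proves the claim. For $\sigma<1$, convexity and Gaussian integration by parts give
$$b-\mathrm E\,h(\sigma Z)\le(1-\sigma)\,\mathrm E[Z\cdot T(Z)]=(1-\sigma)\,\mathrm E\operatorname{tr}\nabla^2h(Z)\le\mathrm E|U_1|^2,$$
because $\nabla^2h$ is the posterior covariance. The right-hand side is at most $CK^2D$ by (19) at $\sigma=1$. Substituting this into (19) finishes the proof. ∎

## 6 Extensions and Discussion

Theorem 2 concerns the exact optimum and the idealized iteration (3). It does not assert that the particular networks trained by LCS fail. It does show that their training criterion cannot certify transfer. By Lemmas 1 and 2, the estimator $T_\lambda$ with threshold $\tau=\rho/2$ has a maximal risk at size $N$ that exceeds $V_N$ by less than any power of $1/N$. Its transferred risk under $P_0$ is $\{1+o(1)\}/n$, while that of $T^\star$ can tend to $\rho^2$. Two procedures with nearly identical training objectives can therefore behave very differently after transfer. When several sample sizes are of interest, it seems advisable to give the sample size to the network as an input and to include each size in the adversarial problem.

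Theorems 3–5 are proved in the Gaussian sequence model. Their proofs use the representation of the posterior mean as the gradient of a convex function, and we do not know whether the quartic law holds for fractional posteriors under random designs. We also do not claim that the factor $(N/n)^2$ in Theorem 5 is sharp.
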